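# A Short Proof of the Limit Theorem for Hyperparameter Selection in the Latent Dirichlet Allocation Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

George and Doss (2018) select the hyperparameters of the Latent Dirichlet Allocation model by maximizing a Markov chain estimate of the marginal likelihood. Their main theorem states that the maximizer is strongly consistent and asymptotically normal, and that batching estimates its covariance matrix consistently with probability one. We obtain all three statements from one moment bound and one deterministic inequality. Beyond elementary probability, the proof uses only Rosenthal's inequality and the central limit theorem for martingales. It needs no regeneration, empirical process theory, or strong invariance principle. It also supplies two steps that the original argument leaves open: the nonsingularity of the limiting covariance, and the consistency of batching when the batch statistic is a maximizer.

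*Running Title:* A Short Proof for LDA Hyperparameter Selection

*Key words and phrases:* Batching, empirical Bayes inference, latent Dirichlet allocation, Markov chain Monte Carlo, martingale.

## 1 Introduction

Latent Dirichlet Allocation (LDA, Blei et al. 2003) explains the words in a collection of documents by means of unobserved topics. Suppose that there are $D$ documents, $K$ topics and a vocabulary of $V$ words, and that document $d$ has length $n_d$. The corpus $\boldsymbol w=(w_{di})$ arises in four stages, the draws at each stage being independent given the earlier stages.

1. The topics are $\beta_j\sim\mathrm{Dir}_V(\eta,\dots,\eta)$, $j=1,\dots,K$.
2. The topic proportions are $\theta_d\sim\mathrm{Dir}_K(\boldsymbol\alpha)$, $d=1,\dots,D$.
3. For $i=1,\dots,n_d$, a label $z_{di}\in\{1,\dots,K\}$ is drawn from $\theta_d$.
4. The word $w_{di}$ is drawn from $\beta_{z_{di}}$.

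The hyperparameter is $h=(\eta,\boldsymbol\alpha)\in(0,\infty)^p$. Here $p=K+1$, or $p=2$ if the components of $\boldsymbol\alpha$ are required to be equal. We write $\nu_h$ for the prior density of $\psi=(\boldsymbol\beta,\boldsymbol\theta,\boldsymbol z)$, $\ell_{\boldsymbol w}(\psi)$ for the likelihood, and $m(h)=\int\ell_{\boldsymbol w}\,d\nu_h$ for the marginal likelihood. The empirical Bayes choice $\hat h=\arg\max_h m(h)$ cannot be computed directly. George and Doss (2018) estimate it by importance sampling along a Markov chain, and their Theorem 1 justifies both the estimate and a confidence ellipse around it.

Their proof draws on several theories. Uniform ergodicity of the chain is taken from Chen and Doss (2019). Consistency and asymptotic normality are taken from Doss and Park (2018), who split the chain into regenerative tours and apply Glivenko–Cantelli theorems to the tours. Geyer (1994) gives earlier results of this kind for Monte Carlo maximum likelihood.

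For the covariance estimate, George and Doss refer to work on batch means, in particular Jones et al. (2006). Following Damerdji (1994), that work approximates the partial sums almost surely by a Brownian motion. It treats averages, so a further argument is needed for maximizers. Moreover, even the sharper approximation of Banerjee and Vats (2022) covers batches of length $n^\gamma$ only for $\gamma>1/2$, whereas the recommended length is $n^{1/2}$.

In the present paper we give a direct proof. The next state of the sampler depends only on $\boldsymbol z$, which has finitely many values, so solving a finite linear system turns sums along the chain into martingales. This yields a moment bound for the error in the whole estimated surface, and hence for the error in its maximizer. Given the past, each batch is a shorter run of the same sampler, so the same bound also handles batching.

The individual devices are known. The martingale decomposition is that of Gordin and Lifšic (1978). Sobolev's inequality is a familiar way to bound the supremum of a likelihood-type random field; see Yoshida (2011). Locating a maximizer by completing the square is standard (van der Vaart 1998, proof of Theorem 5.23), and Kuchibhotla (2018) develops deterministic inequalities for smooth M-estimators. The closest antecedent of our treatment of batching is Carlstein (1986), who uses uniform integrability to obtain mean-square consistency for a general statistic. Truncation allows us to obtain almost sure convergence.

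Section 2 states the theorem, Section 3 records what we need to know about the sampler, and Section 4 compares the two proofs. The Appendix contains the regularity conditions and the complete argument.

## 2 Estimation of the Maximizer of the Marginal Likelihood

Section 2.1 deals with the estimate based on a single posterior distribution, and Section 2.2 with the estimate based on a mixture of posteriors.

### 2.1 The Estimate and Its Error Margins

Fix $h_*$, and let $\pi=\ell_{\boldsymbol w}\nu_{h_*}/m(h_*)$ be the corresponding posterior. We write $\pi g$ for $\int g\,d\pi$. Let $\psi_1,\psi_2,\dots$ be the Augmented Collapsed Gibbs Sampler (ACGS) for $\pi$, described in Section 3, and put

$$
f_h=\frac{\nu_h}{\nu_{h_*}},\qquad B_n(h)=\frac1n\sum_{i=1}^n f_h(\psi_i),\qquad B(h)=\pi f_h=\frac{m(h)}{m(h_*)}.
$$

The estimate of $\hat h$ is the maximizer $h_n$ of $B_n$ over a compact set $\mathcal H$.

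To estimate its covariance, divide the run into $J=J_n$ consecutive batches of length $b=b_n$. We allow for rounding by requiring only that $Jb\le n$ and $Jb/n\to1$. Let $h^{[j]}$ be the maximizer computed from batch $j$ alone, and set

$$
\widehat\Sigma_n=\frac{n}{J(J-1)}\sum_{j=1}^J\big(h^{[j]}-h_n\big)\big(h^{[j]}-h_n\big)^\top .
$$

The theorem assumes Conditions A1–A6 of George and Doss, listed in the Appendix. Two points left implicit in their statement must be made precise. First, $\mathcal H$ must leave room for normal fluctuations around $\hat h$:

$$
\operatorname{dist}(h,\mathcal H)=o(|h-\hat h|)\quad\text{as }h\to\hat h. \tag{2.1}
$$

This is automatic when $\hat h$ is interior to $\mathcal H$. Second, the batches must satisfy growth conditions, for which we take

$$
b_n\to\infty\qquad\text{and}\qquad\sum_n J_n^{-c}<\infty\ \text{ for some }c>0. \tag{2.2}
$$

**Theorem 1** *Let the ACGS have any initial distribution for $\boldsymbol z$, and assume A1–A6.*

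1. *$h_n\to\hat h$ almost surely.*
2. *Under* (2.1)*, $n^{1/2}(h_n-\hat h)\xrightarrow{d}\mathcal N_p(0,\Sigma)$, where $\Sigma$ is positive definite and does not depend on the initial distribution.*
3. *Under* (2.1) *and* (2.2)*, $\widehat\Sigma_n\to\Sigma$ almost surely. Hence $\widehat\Sigma_n$ is eventually invertible, and the probability that*
$$
\mathcal E=\big\{h:(h_n-h)^\top\widehat\Sigma_n^{-1}(h_n-h)\le\chi^2_{p,.95}/n\big\}
$$
*contains $\hat h$ tends to $.95$.*

**Remark 1** *Condition* (2.1) *loses no generality, because the conclusion of Part 2 implies it (Section A.3). It fails, for example, if $\mathcal H$ is a box with $\hat h$ on one of its faces. The wording of A3 permits this case, but Part 2 is then false.*

**Remark 2** *Both requirements in* (2.2) *are among the hypotheses of the batch means results in Jones et al. (2006), to which George and Doss refer. They hold for $J=\lfloor n^\gamma\rfloor$ with any $\gamma\in(0,1)$, including the recommended $\gamma=1/2$. If we assume only that $b,J\to\infty$, our proof gives convergence of $\widehat\Sigma_n$ in probability, and the ellipse remains valid. Almost sure convergence can then fail (Section A.3).*

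### 2.2 The Serial Tempering Estimate

George and Doss also consider a chain on pairs $(L,\psi)$, where the label $L$ selects one of the grid points $h^{(1)},\dots,h^{(N)}$. Its invariant density is proportional to $\ell_{\boldsymbol w}\nu_{h^{(L)}}/\zeta_L$, for fixed positive constants $\zeta_l$. It alternates a Metropolis update of $L$ with an ACGS update of $\psi$ under $h^{(L)}$. We assume, as holds for their nearest-neighbor proposal, that the labels are connected by moves that can be proposed in both directions. The estimate now uses $f_h=\nu_h/\nu_\zeta$, where $\nu_\zeta=N^{-1}\sum_l\nu_{h^{(l)}}/\zeta_l$.

**Remark 3** *Our proof also gives their extension of Theorem 1 to this chain, in which A5 is required of only one grid point.*

## 3 Three Properties of the Markov Chain

Write $\psi_i=(\boldsymbol\beta^{(i)},\boldsymbol\theta^{(i)},\boldsymbol z^{(i)})$. A step of the ACGS first updates each component of $\boldsymbol z$ by Gibbs sampling from the marginal $\pi(\boldsymbol z)$ (Griffiths and Steyvers 2004). It then draws $(\boldsymbol\beta,\boldsymbol\theta)$ afresh from $\pi(\cdot\mid\boldsymbol z)$, which is a product of Dirichlet distributions. The initial pair $(\boldsymbol\beta^{(1)},\boldsymbol\theta^{(1)})$ is drawn in the same way. We use only the following properties.

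**M1** The distribution $\pi$ is invariant, the transition law from $\psi$ depends only on $\boldsymbol z$, and $(\boldsymbol z^{(i)})$ is an irreducible chain on a finite set.

**M2** The law of $\psi_1$ and all the transition laws are bounded by $C\pi$ for some constant $C$.

**M3** Under $\pi$, the pair $(\boldsymbol\beta,\boldsymbol\theta)$ has a positive density on the product of the open simplices.

Indeed, $\pi(\boldsymbol z)>0$ for every $\boldsymbol z$, so one sweep can lead from any assignment to any other, which gives M1. Each law in M2 is a mixture of the laws $\pi(\cdot\mid\boldsymbol z)\le\pi/\pi(\boldsymbol z)$. Property M3 holds because Dirichlet densities are positive.

By M1, conditionally on the past at any fixed time, the remainder of the run is a copy of the chain with one of finitely many initial laws. Each of these laws satisfies M2.

## 4 Discussion

The simplification has three sources. The finite linear system in Lemma 1 replaces uniform ergodicity and regeneration, and also shows when the asymptotic variance can vanish. The moment bound in Lemma 2 replaces the uniform laws of large numbers for $B_n$ and its Hessian. Finally, Part 3 is obtained by applying Part 2 and Lemma 2 to each batch. We therefore need neither a Brownian approximation nor a linearization that holds for all batches at once.

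Our constants depend on the corpus and may be very large. Like the theorem itself, the argument concerns a fixed corpus as the run length grows.

## Appendix

The regularity conditions are as follows.

**A1** $\mathcal H$ is a compact subset of $(0,\infty)^p$.

**A2** The function $m$ has exactly one maximizer, $\hat h$.

**A3** $\hat h\in\mathcal H$.

**A4** Each $B_n$ has exactly one maximizer in $\mathcal H$.

**A5** Every $h\in\mathcal H$ satisfies $h>h_*/2$ in each coordinate.

**A6** The function $m$ is twice continuously differentiable, with $\nabla^2m(\hat h)$ nonsingular.

Condition A4 serves only to define the estimates, and may be dropped if ties are broken lexicographically. Below, $C$ denotes a constant that may change from line to line. It may depend on the order of a moment or derivative, but not on $n$, $b$, $h$, or the functions $g$ and $F$ in the lemmas.

We use two results on martingale differences $X_i$ with respect to a filtration $(\mathcal F_i)$ (Hall and Heyde 1980, Theorem 2.12 and Corollary 3.1). Put $R_n=\sum_{i\le n}E[X_i^2\mid\mathcal F_{i-1}]$.

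- *Rosenthal's inequality.* For $r\ge2$ there is a constant $C$, depending only on $r$, such that
$$
E\Big|\sum_{i\le n}X_i\Big|^r\le C\Big\{E R_n^{r/2}+\sum_{i\le n}E|X_i|^r\Big\}.
$$
- *The martingale central limit theorem.* If $R_n/n$ tends in probability to a constant $\sigma^2$, and $\sup_iE|X_i|^r<\infty$ for some $r>2$, then $n^{-1/2}\sum_{i\le n}X_i\xrightarrow{d}\mathcal N(0,\sigma^2)$.

### A.1 A Bound on the Likelihood Ratio and Its Derivatives

The prior has the form $\nu_h=\rho\exp\{h^\top T-\kappa(h)\}$, where $\rho$ does not involve $h$, $\kappa$ is smooth, and

$$
T=\Big(\sum_{j,t}\log\beta_{jt},\ \sum_d\log\theta_{d1},\ \dots,\ \sum_d\log\theta_{dK}\Big).
$$

In the symmetric case the last $K$ coordinates are added together. In either case, every coordinate of $T$ is nonpositive.

By A1 and A5 there are a bounded open box $Q\supset\mathcal H$ and a point $h'>h_*/2$ lying strictly below the lower corner of $Q$. Since $2h'-h_*>0$, we may fix $q\in(2,4]$ such that $h''=qh'-(q-1)h_*>0$. Put $G=f_{h'}$. For every multi-index $s$, with derivatives taken in $h$,

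$$
\sup_{h\in Q}|\partial^sf_h|\le CG\qquad\text{and}\qquad\pi G^q<\infty. \tag{A.1}
$$

For the first bound, note that $|\partial^sf_h|/G\le C(1+|T|)^{|s|}e^{(h-h')^\top T}$. This is bounded because $T\le0$ and the coordinates of $h-h'$ have a positive lower bound. For the second, $\ell_{\boldsymbol w}\le1$ gives $\pi\le C\nu_{h_*}$, and $G^q\nu_{h_*}$ is a constant multiple of the probability density $\nu_{h''}$.

By (A.1) and dominated convergence, $\partial^sB(h)=\pi(\partial^sf_h)$ on $Q$.

### A.2 Proof of Theorem 1

We treat in turn a single average, the whole surface $B_n$, and its maximizer. Let $\mathcal F_i=\sigma(\psi_1,\dots,\psi_i)$, with $\mathcal F_0$ trivial.

**Lemma 1** *Let $r\ge2$, $g\in L^r(\pi)$ and $S_n=\sum_{i\le n}(g(\psi_i)-\pi g)$. Then*

$$
E|S_n|^r\le C\big\{(n\,\pi g^2)^{r/2}+n\,\pi|g|^r\big\}. \tag{A.2}
$$

*If $r>2$, then $n^{-1/2}S_n\xrightarrow{d}\mathcal N(0,\sigma^2(g))$, where $\sigma^2$ is a quadratic form that does not depend on the initial law. If $\sigma^2(g)=0$, then $g$ takes only finitely many values outside a $\pi$-null set.*

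**Proof** We may assume that $\pi g=0$. Let $P$ be the transition matrix of $(\boldsymbol z^{(i)})$, and let $E_{\boldsymbol z}$ denote expectation over the next state $\psi'$, with label vector $\boldsymbol z'$, given $\boldsymbol z$. By irreducibility, $I-P$ is invertible on the vectors with $\pi$-mean zero. The vector $\boldsymbol z\mapsto E_{\boldsymbol z}g(\psi')$ has mean zero, so there is a unique mean-zero $u$ such that

$$
u(\boldsymbol z)=E_{\boldsymbol z}\big[g(\psi')+u(\boldsymbol z')\big].
$$

It is linear in $g$, and $\max|u|\le C\pi|g|$ by M2. Put $u_i=u(\boldsymbol z^{(i)})$ for $i\ge1$, and $u_0=E[g(\psi_1)+u_1]$. Then $X_i=g(\psi_i)+u_i-u_{i-1}$ are martingale differences, and

$$
S_n=\sum_{i\le n}X_i+u_0-u_n .
$$

By M2, $E[|X_i|^t\mid\mathcal F_{i-1}]\le C\pi|g|^t$ for $t=2$ and $t=r$. Rosenthal's inequality gives (A.2).

For $i\ge2$ we have $E[X_i^2\mid\mathcal F_{i-1}]=v(\boldsymbol z^{(i-1)})$, where

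$$
v(\boldsymbol z)=E_{\boldsymbol z}\big[(g(\psi')+u(\boldsymbol z')-u(\boldsymbol z))^2\big].
$$

Applying (A.2) to the bounded function $v$ shows that $R_n/n\to\pi v$ in probability. The central limit theorem follows, with $\sigma^2(g)=\pi v$. If $\pi v=0$, then $g(\psi')=u(\boldsymbol z)-u(\boldsymbol z')$ almost surely for the stationary chain, and the right side has finitely many values. $\square$

Define $\|F\|=\max_{|s|\le2}\sup_Q|\partial^sF|$ and $\Delta_b=\|B_b-B\|$. Let $\Omega_{b,n}$ be the event that $G(\psi_i)^q\le n$ for all $i\le b$.

**Lemma 2** *For all $r\ge q$ and all integers $n\ge b\ge1$,*

$$
E\big[(b^{1/2}\Delta_b)^r\,1_{\Omega_{b,n}}\big]\le C(n/b)^{r/q-1}. \tag{A.3}
$$

*In particular, taking $r=q$ and letting $n\to\infty$,*

$$
E(b^{1/2}\Delta_b)^q\le C. \tag{A.4}
$$

**Proof** Fix $h\in Q$ and $s$, and let $g=\partial^sf_h\,1\{G^q\le n\}$. By (A.1),

$$
\pi g^2\le C,\qquad \pi|g|^r\le Cn^{r/q-1},\qquad |\pi g-\partial^sB(h)|\le Cn^{1/q-1}\le Cb^{-1/2}.
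$$

On $\Omega_{b,n}$, $\partial^sB_b(h)$ is the average of $g(\psi_1),\dots,g(\psi_b)$. Hence (A.2) and $q>2$ give

$$
E\big[|b^{1/2}\partial^s(B_b-B)(h)|^r\,1_{\Omega_{b,n}}\big]\le C\big(1+b^{1-r/2}n^{r/q-1}\big)\le C(n/b)^{r/q-1}. \tag{A.5}
$$

A smooth function $\varphi$ on a bounded interval $I$ satisfies $\sup_I|\varphi|\le|I|^{-1}\int_I|\varphi|+\int_I|\varphi'|$. Applying this in each of the $p$ coordinates, and then using Jensen's inequality, we get

$$
\|F\|^r\le C\sum_{|s|\le p+2}\int_Q|\partial^sF(h)|^r\,dh .
$$

Take $F=b^{1/2}(B_b-B)$ and integrate (A.5) over $Q$. $\square$

By A2 and A6, $\nabla B(\hat h)=0$ and $\Lambda=-\nabla^2B(\hat h)$ is positive definite.

**Lemma 3** *Let $F$ be smooth on $Q$, let $h_F$ maximize $F$ over $\mathcal H$, and put $\Delta=\|F-B\|$. Then $|h_F-\hat h|\le C\Delta$. Under* (2.1)*, uniformly in $F$ and $h_F$,*

$$
h_F-\hat h=\Lambda^{-1}\nabla F(\hat h)+o(\Delta)\quad\text{as }\Delta\to0 .
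$$

**Proof** There is $\delta>0$ such that $B(\hat h)-B(h)\ge\delta|h-\hat h|^2$ on $\mathcal H$. This follows from Taylor's formula near $\hat h$, and from compactness and A2 elsewhere. Put $x=h_F-\hat h$. Since $F(h_F)\ge F(\hat h)$ and $Q$ is convex,

$$
\delta|x|^2\le B(\hat h)-B(h_F)\le(F-B)(h_F)-(F-B)(\hat h)\le C\Delta|x|,
$$

which is the first claim.

Let $y=\Lambda^{-1}\nabla F(\hat h)=O(\Delta)$. Within distance $O(\Delta)$ of $\hat h$ we have $\nabla^2F=-\Lambda+O(\Delta)$. So for $\xi=O(\Delta)$,

$$
F(\hat h+\xi)=F(\hat h)+\tfrac12y^\top\Lambda y-\tfrac12(\xi-y)^\top\Lambda(\xi-y)+O(\Delta^3).
$$

By (2.1) we can choose $\xi=y+o(\Delta)$ with $\hat h+\xi\in\mathcal H$. The inequality $F(\hat h+x)\ge F(\hat h+\xi)$ then gives $(x-y)^\top\Lambda(x-y)=o(\Delta^2)$. $\square$

**Proof of Part 1** By (A.4), $\sum_nE\Delta_n^q\le C\sum_nn^{-q/2}<\infty$. Hence $|h_n-\hat h|\le C\Delta_n\to0$ almost surely. $\square$

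**Proof of Part 2** By (A.4), $n^{1/2}\Delta_n$ is bounded in probability, so Lemma 3 gives

$$
n^{1/2}(h_n-\hat h)=n^{1/2}\Lambda^{-1}\nabla B_n(\hat h)+o_P(1).
$$

For $a\in\mathbb R^p$, the function $g_a=a^\top\Lambda^{-1}\nabla f_{\hat h}$ is in $L^q(\pi)$ and has mean zero. Lemma 1 and the Cramér–Wold device give the normal limit, with $a^\top\Sigma a=\sigma^2(g_a)$.

Suppose that $a^\top\Sigma a=0$, and put $\xi=\Lambda^{-1}a$. The function

$$
g_a=f_{\hat h}\,\xi^\top\big(T-\nabla\kappa(\hat h)\big)
$$

depends only on $(\boldsymbol\beta,\boldsymbol\theta)$ and is continuous on the product of the open simplices. By Lemma 1 and M3 it has finitely many values on this connected set. It is therefore constant, and equal to its mean, zero. Thus $\xi^\top T$ is constant. For small $t$ the probability densities $\nu_{\hat h+t\xi}$ and $\nu_{\hat h}$ are then proportional, and so equal. It follows that $B(\hat h+t\xi)=B(\hat h)$, whence $\xi^\top\Lambda\xi=0$ and $a=0$. $\square$

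**Proof of Part 3** Fix $a\in\mathbb R^p$, and put $U_j=b^{1/2}a^\top(h^{[j]}-\hat h)$ and $W=b^{1/2}a^\top(h_n-\hat h)$. Then

$$
a^\top\widehat\Sigma_na=\frac{1+o(1)}J\sum_{j=1}^J(U_j-W)^2 .
$$

By the Cauchy–Schwarz inequality and polarization, it suffices to show that, almost surely,

$$
W\to0\qquad\text{and}\qquad J^{-1}\sum_jU_j^2\to a^\top\Sigma a. \tag{A.6}
$$

By M2, $\sum_i\Pr(G(\psi_i)^q>i)\le C\pi G^q<\infty$. So, almost surely, $G(\psi_i)^q\le i$ for all but finitely many $i$, and hence $\Omega_{n,n}$ occurs for all large $n$. In (A.6) we may therefore replace $W$ by $W1_{\Omega_{n,n}}$, and $U_j^2$ by

$$
Y_j=U_j^2\,1\{G(\psi_i)^q\le n\text{ for all }i\text{ in batch }j\}.
$$

Given $\mathcal F_{(j-1)b}$, the variable $Y_j$ is distributed as

$$
Y=b\,\big(a^\top(h_b-\hat h)\big)^2\,1_{\Omega_{b,n}}
$$

under one of finitely many initial laws. Under each of them, $\Pr(\Omega_{b,n}^c)\le Cb/n\to0$. So by Part 2, $Y$ converges in distribution to the square of an $\mathcal N(0,a^\top\Sigma a)$ variable. By Lemma 3 and (A.4), $Y$ is bounded in $L^{q/2}$, and $q/2>1$, so $EY\to a^\top\Sigma a$. Thus the conditional means $\mu_j=E[Y_j\mid\mathcal F_{(j-1)b}]$ satisfy

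$$
\max_j|\mu_j-a^\top\Sigma a|\le\epsilon_n \tag{A.7}
$$

for a nonrandom sequence $\epsilon_n\to0$.

Since $q\le4$, Lemma 3 and (A.3) give $E[Y_j^t\mid\mathcal F_{(j-1)b}]\le CJ^{2t/q-1}$ for every $t\ge2$. Let $r\ge4$. Rosenthal's inequality for the martingale differences $Y_j-\mu_j$ yields

$$
E\Big|\frac1J\sum_j(Y_j-\mu_j)\Big|^r\le CJ^{-r}\Big\{\big(J\cdot J^{4/q-1}\big)^{r/2}+J\cdot J^{2r/q-1}\Big\}\le CJ^{-r(1-2/q)} .
$$

Lemma 3 and (A.3), applied to the entire run, also give

$$
E\big[|W|^r1_{\Omega_{n,n}}\big]\le C(b/n)^{r/2}\le CJ^{-r/2}.
$$

By (2.2), both bounds are summable in $n$ when $r$ is large, so both variables tend to zero almost surely. With (A.7), this proves (A.6). If only $b,J\to\infty$, the bounds still tend to zero, and (A.6) holds in probability.

Finally, Part 2 and Slutsky's theorem give $n(h_n-\hat h)^\top\widehat\Sigma_n^{-1}(h_n-\hat h)\xrightarrow{d}\chi^2_p$, which is the assertion about $\mathcal E$. $\square$

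**Proof for the Serial Tempering Chain** Record the state just after each label update, as $(L_{i+1},\psi_i)$, and let $\pi$ be the invariant law in Section 2.2. The next transition depends only on $(L_{i+1},\boldsymbol z^{(i)})$. This pair is an irreducible finite chain, so M1 holds with the pair in place of $\boldsymbol z$. By invariance, $\pi$ is a mixture, with positive weights, of the finitely many transition laws. The first state is itself produced by a transition, so M2 holds. Property M3 holds as before.

Let $h_*$ be a grid point satisfying A5, and take $f_h=\nu_h/\nu_\zeta$. This is again a continuous function of $(\boldsymbol\beta,\boldsymbol\theta)$ alone, and $B$ is again a positive multiple of $m$. The first bound in (A.1) is unaffected by the change of denominator. The second follows from

$$
G^q\nu_\zeta\le C\nu_{h'}^q\nu_{h_*}^{1-q}\le C\nu_{h''}.
$$

The rest of the proof applies unchanged. $\square$

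### A.3 Proofs of the Remarks on the Conditions

Nothing in this section is needed for Theorem 1.

**Part 2 implies (2.1).** A nonsingular normal law gives positive mass to every open ball. So if the conclusion of Part 2 holds, each open ball meets $n^{1/2}(\mathcal H-\hat h)$ for all large $n$. Covering $\{|x|\le2\}$ by finitely many small balls gives

$$
\sup_{|x|\le2}\operatorname{dist}(\hat h+n^{-1/2}x,\mathcal H)=o(n^{-1/2}).
$$

Taking $n=\lceil|h-\hat h|^{-2}\rceil$ and $x=n^{1/2}(h-\hat h)$ yields (2.1). $\square$

**The conditions $b,J\to\infty$ do not imply almost sure convergence.** Fix $a\ne0$ and $J\ge3$, and consider $n=J^{k+1}$ and $b=J^k$. The event $\{U_2>J,\ U_3<0\}$ belongs to $\mathcal F_{J^{k+1}}$. By Part 2, its conditional probability given $\mathcal F_{J^k}$ is bounded away from zero for large $k$. So, almost surely, it occurs for infinitely many $k$. Whenever it occurs,

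$$
a^\top\widehat\Sigma_na\ge\frac{(U_2-U_3)^2}{2(J-1)}\ge J/2 .
$$

Choose $N_3<N_4<\cdots$, with $N_J\ge J^2$, so that with probability at least $1-2^{-J}$ this happens for some $n\in[N_J,N_{J+1})$. On that interval take $J_n=J$ and $b_n=\lfloor n/J\rfloor$. Then $b_n,J_n\to\infty$, but $\limsup_na^\top\widehat\Sigma_na=\infty$ almost surely. $\square$

**Part 1 without A5 and A6.** George and Doss observe that consistency needs only A1–A4. This too has a short proof. The stationary chain is ergodic by M1. By M2 and the ergodic theorem, almost surely $B_n(h)\to B(h)$ at every rational $h\in(0,\infty)^p$. The functions $e^\kappa B_n$ and $e^\kappa B$ are finite and convex. For such functions, convergence on a dense subset of an open convex set implies uniform convergence on compact subsets (Rockafellar 1970, Theorem 10.8). Hence every limit point of $(h_n)$ maximizes $B$ over $\mathcal H$, and so equals $\hat h$. $\square$
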